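# The Generalized Chebyshev Center of a Polytope for a Covering Body of Pinched Curvature: An Algorithm with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider covering a compact convex set $A\subset\mathbb R^n$ by the smallest homothetic copy of a convex body $B$, when $A$ is available only through subgradients of its support function. Let $A$ be a polytope with a given bound $m$ on its number of vertices, and let $B$ be a known body with radii of curvature between $r$ and $R$. For fixed $\kappa=R/r$, a randomized algorithm finds a covering with relative error $\varepsilon$ in $n\,m^{\kappa}\operatorname{polylog}(mn/\varepsilon)$ oracle calls. It needs no initial approximation and no nondegeneracy condition. For every $\kappa\geqslant1$, the exponent $\kappa$ is optimal for this class of bodies. In particular, the bound for the classical Chebyshev center is nearly linear in $m$, although listing the vertices can take exponentially many calls. The same exponent is optimal for globally maximizing a smooth strongly convex function with condition number $\kappa$ over such a polytope. When $B$ is a ball, we also treat convex hulls of strongly convex sets and find the exact exponential rate at which the worst-case cost grows with the dimension.

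*Keywords*: Chebyshev center, support function, oracle complexity, global optimization, strong convexity

## 1. INTRODUCTION

For compact convex sets $A,B\subset\mathbb R^n$, where $B$ has interior points, put

$$t^0=\min\{t\geqslant0\mid \exists x\in\mathbb R^n:\ A\subset x+tB\}.\tag{1}$$

A translation $x^0$ attaining the minimum is a generalized Chebyshev center of $A$. The classical center corresponds to the unit ball $B=B_1(0)$. For $0<\varepsilon<1$, we call $(x,t)$ an *$\varepsilon$-solution* if $A\subset x+tB$ and $t\leqslant(1+\varepsilon)t^0$.

The set $A$ is given by an oracle for its support function $h_A$. A call at $p\in\mathbb R^n$ returns a point $v(p)\in A$ with $(p,v(p))=h_A(p)$. For a polytope this point is a vertex, and ties are resolved by an arbitrary fixed rule. A randomized algorithm is required to be correct with probability at least $2/3$ on every instance.

Balashov [1] reduces (1) to a linear program on a grid of directions, whose size is exponential in $n$. Arkhipov [2] follows only $n+1$ directions and solves test problems in dimension 100. He proves local superlinear convergence under a nondegeneracy condition, and studies simplices and their perturbations in detail. This leaves the question of when (1) can be solved globally in high dimension, and at what cost.

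Some restriction on $A$ is necessary. With polynomially many oracle calls, the circumradius of a general convex body cannot be approximated within a factor $o(\sqrt{n/\log n})$ [3]. For containment of one oracle-given body in another, the threshold is $n/\log n$ [4].

The natural restriction is that $A$ be a polytope with at most $m$ vertices. Even then one cannot begin by listing the vertices. Indeed, add to the cross-polytope $conv\{\pm e_i\}$ the vertex $\xi/(n-1)$, where $\xi\in\{\pm1\}^n$ is unknown. It affects $h_A(p)$ only if $p$ has the sign pattern $\xi$, so finding it takes on the order of $2^n$ calls.

The closest earlier result is due to Bhattacharyya, Kannan, and Kumar [5]. They approximate such a polytope within Hausdorff distance $\varepsilon\operatorname{diam}A$ using $(mn)^{\operatorname{poly}(1/\varepsilon)}$ random calls. For vertices lying on a sphere, exact recovery was studied by Prabhu and Woodruff [6] and by Black and So [7], who use $m\,2^{O(\min(m,n))}$ calls. For arbitrary polytopes we know of no earlier bound for (1) that is polynomial in $m$, $n$, and $1/\varepsilon$, even when $B$ is a ball.

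We obtain a bound that is polynomial in $m$, $n$, and $\log(1/\varepsilon)$ when $B$ has pinched curvature. The optimal exponent of $m$ turns out to be exactly the pinching ratio.

Recall that a nonempty intersection of closed balls of radius $\rho$ is called $\rho$-strongly convex. Such a set $C$ satisfies the supporting principle [8]: if $\|p\|=1$ and $w$ maximizes $(p,\cdot)$ on $C$, then $C\subset B_\rho(w-\rho p)$. Equivalently,

$$\|w-w'\|^2\leqslant2\rho\,(p,w-w')\qquad\forall w'\in C.\tag{2}$$

**Definition 1.** A body $B$ is *$\kappa$-pinched* if $B=K+B_r(0)$, where $r>0$, $R=\kappa r$, and $K\ni0$ is $(R-r)$-strongly convex.

After a translation, every smooth body with principal radii of curvature in $[r,R]$ has this form [9, Section 3.2]. The 1-pinched bodies are the balls centered at zero. We always have $B_r(0)\subset B\subset B_{2R}(0)$ and $\operatorname{diam}B\leqslant2R$.

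We assume that $r$ and $R$ are known and that projections onto $K$ are computed exactly. A projection is a convex problem involving only $B$: the projection of $v$ equals $v-p$, where $p$ minimizes $\frac12\|p-v\|^2+h_B(p)-r\|p\|$. Only calls to the oracle of $A$ are counted as oracle calls.

## 2. THE ALGORITHM AND THEORETICAL RESULTS

The main difficulty in (1) is to find a vertex outside a proposed covering. We state this search problem in a form that has a second application.

Let $S\subset\mathbb R^n$ have at most $m$ points, and let the oracle return a maximizer $v(p)$ of $(p,\cdot)$ on $S$. Each $v\in S$ is labeled *inner* or *outer* and has a decomposition $v=k_v+g_v$. The label and the decomposition become available when $v$ is returned. We want to find an outer point. Numbers $\kappa\geqslant1$ and $0<\gamma\leqslant D$ are given.

**Definition 2.** An outer point $u\in S$ is a *witness* if, for every inner $v\in S$,

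$$\|g_u-g_v\|^2+\frac{\|k_u-k_v\|^2}{\kappa-1}+\gamma\ \leqslant\ 2(g_u,u-v)\ \leqslant\ D.\tag{3}$$

For $\kappa=1$ we require $k_u=k_v$ and read the fraction as zero.

**Lemma 1.** *Let $0<\varepsilon<1$.*

*(a) Let $B$ be $\kappa$-pinched and $\operatorname{diam}S\leqslant\Delta$. Call $v$ inner if $v\in B$, and let $k_v$ be the projection of $v$ onto $K$. Then every $u\in S\setminus(1+\varepsilon)B$ is a witness with $\gamma=\varepsilon r^2$ and $D=2(r+\Delta)^2$.*

*(b) Let $F:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and let $\kappa=L/\mu$. Let $H>0$ bound $\max F-\min F$ on $conv(S)$. Call $v$ inner if $F(v)\leqslant f$, and let $g_v=\nabla F(v)/L$. Then every $u\in S$ with $F(u)\geqslant f+\varepsilon H$ is a witness with $\gamma=\varepsilon H/L$ and $D=10H/\mu$.*

Let $C_0$ be a sufficiently large absolute constant. Put

$$\ell=\left\lceil C_0\kappa^3\ln\frac{2mD}{\gamma}\right\rceil,\qquad T=\ell^7,\qquad\tau_j=\frac{(1+\ell^{-6})^j}{\kappa D},\qquad\delta_j=\tau_{j+1}-\tau_j.\tag{4}$$

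**Algorithm 1.** Keep one global set $V$ of discovered inner points, initially empty, and execute Visit$(0,0)$. The recursive procedure Visit$(y,j)$, called a *visit of level $j$*, is as follows.

1) Call the oracle at $y$. If $v(y)$ is outer, output it and stop the whole algorithm. Otherwise add $v(y)$ to $V$. If $j=T$, return.

2) Let $N$ be the increase in $|V|$ since this visit began, including the points found by its descendants. If the visit already has at least $(1+3N)^\kappa$ children, return.

3) Using the current $V$ and a fresh standard Gaussian vector $\zeta$, compute

$$\pi_v=\frac{e^{(y,v)}}{\sum_{w\in V}e^{(y,w)}},\qquad y'=y+\kappa\delta_j\sum_{v\in V}\pi_vg_v+\sqrt{\delta_j}\,\zeta.\tag{5}$$

Execute the child Visit$(y',j+1)$, and then go to step 2.

Informally, the drift in (5) is chosen so that the quantity $\big(e^{(y,u)}/\sum_{v\in V}e^{(y,v)}\big)^\kappa$ does not decrease on average, for all witnesses $u$ at once. It equals $|V|^{-\kappa}$ at $y=0$, and when it exceeds 1 the oracle must return a new point. A new inner point reduces this quantity, and the branching in step 2 compensates for the loss.

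For a fixed set $V$ on the boundary of a ball, (5) is a discretization of Eldan's stochastic localization [10]. Branching to sustain a rare event is familiar from "go with the winners" algorithms [11]. What we add is the drift for general $\kappa$ and a branching rule whose cost is charged to newly discovered points.

**Theorem 1.** *Algorithm 1 makes at most $(T+1)^2(4m)^\kappa$ oracle calls. If a witness exists, it finds an outer point with probability at least $1/(10T)$.*

These bounds do not involve the dimension. Combining the search with a cutting-plane method gives the main result. In Theorems 2 and 3 and Corollary 1, the implied constants depend only on $\kappa$.

**Theorem 2.** *Let $B$ be $\kappa$-pinched, and let $A$ be a polytope with at most $m$ vertices, where $m$ is given. A randomized algorithm finds an $\varepsilon$-solution of (1) in*

$$O\big(n\,m^\kappa\ln^{24}(2mn/\varepsilon)\big)$$

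*oracle calls. It uses at most one projection onto $K$ per call, and a number of real operations polynomial in $n$, $m^\kappa$, and $\ln(1/\varepsilon)$.*

Real operations include elementary functions and Gaussian sampling. Problem (1) is invariant under linear changes of variables, so $\kappa=1$ applies to every known ellipsoid.

**Theorem 3.** *Let $A$ be as in Theorem 2. Let $F:\mathbb R^n\to\mathbb R$ be a known $\mu$-strongly convex function with an $L$-Lipschitz gradient, and let $\kappa=L/\mu$. Suppose a positive number $H\geqslant\max_AF-\min_AF$ is given. A randomized algorithm finds a vertex $v$ with $F(v)\geqslant\max_AF-\varepsilon H$ in $O(m^\kappa\ln^{24}(2m/\varepsilon))$ oracle calls, in any dimension.*

If $A$ is described by linear inequalities, a call is one linear program. Thus $m\operatorname{polylog}(m/\varepsilon)$ linear programs suffice to maximize a positive definite quadratic function globally to this accuracy, however degenerate $A$ is.

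The algorithm also has a geometric consequence.

**Corollary 1.** *Let $P$ be a polytope with at most $m$ vertices contained in a $\kappa$-pinched body $B\subset\mathbb R^n$. There is an intersection $Q$ of $O(n\,m^\kappa\ln^{24}(2mn/\varepsilon))$ half-spaces such that $P\subset Q\subset(1+\varepsilon)B$.*

## 3. OPTIMALITY OF THE EXPONENT

The exponent $\kappa$ cannot be lowered in any of the last three statements. This holds already for constant accuracy and logarithmic dimension, where all three upper bounds are $m^\kappa\operatorname{polylog}m$.

**Theorem 4.** *Let $\kappa\geqslant1$ and $0<\kappa'<\kappa$. There are $\varepsilon>0$ and $C$ such that, for every sufficiently large $m$, each of the following holds in some dimension at most $C\ln m$.*

*(a) There is a $\kappa$-pinched body $B$ for which every randomized algorithm that finds an $\varepsilon$-solution for all polytopes with at most $m$ vertices makes more than $m^{\kappa'}$ calls in the worst case.*

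*(b) There are a function $F$ with $L/\mu=\kappa$ and a number $H$ for which the same lower bound holds for the problem of Theorem 3.*

*(c) There are a $\kappa$-pinched body $B$ and a polytope $A_0\subset B$ with at most $m$ vertices such that no intersection $Q$ of at most $m^{\kappa'}$ half-spaces satisfies $A_0\subset Q\subset(1+\varepsilon)B$.*

The algorithms in (a) and (b) may know $B$ or $F$ completely and use unlimited computation. As in [3], the proof hides one point in a random direction. Here the body $B$ is made as flat as possible toward the visible vertices and as curved as possible toward the hidden one. Since $\kappa$ is arbitrary, no bound polynomial in $m$, $n$, and $1/\varepsilon$ holds for all convex bodies $B$.

## 4. THE CHEBYSHEV CENTER OF A PERTURBED POLYTOPE

In this section $B=B_1(0)$. Following [2], we replace the vertices by strongly convex sets:

$$A=conv(C_1\cup\dots\cup C_m),\qquad\text{each }C_i\text{ is }\theta t^0\text{-strongly convex},\quad0\leqslant\theta<1.\tag{6}$$

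Theorem 2 of [2] gives local quadratic convergence for such sets when $m=n+1$ and there are $n+1$ contact points. We impose no condition on the contacts. Only the oracle of $A$ is available, and the pieces $C_i$ cannot be queried separately.

The oracle now has infinitely many possible answers, so branching cannot be charged to discoveries. We use a particle system of Feynman–Kac type [12] instead.

**Algorithm 2.** The input consists of $U>0$ and times $0=\tau_0<\tau_1<\dots<\tau_T$. Put $\delta_j=\tau_{j+1}-\tau_j$. Generation 0 consists of the particle $y=0$. For $j<T$, treat each particle $y$ of generation $j$ independently as follows.

1) With $v=v(y)$, draw $y'=y+\delta_jv+\sqrt{\delta_j}\,\zeta$ and call the oracle at $y'$.

2) Put into generation $j+1$ a Poisson number of copies of $y'$, with mean

$$\nu=\exp\Big(h_A(y')-(y',v)-\tfrac12\delta_j(U-\|v\|^2)\Big).\tag{7}$$

Output the oracle answer of greatest norm.

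**Theorem 5.** *Let $B=B_1(0)$.*

*(a) For the sets (6), with $m$ and $\theta$ given, a randomized algorithm finds an $\varepsilon$-solution in $m(1-\theta)^{-n/2}\operatorname{poly}(n,\ln(1/\varepsilon))$ oracle calls.*

*(b) For fixed $0<\theta'<\theta<1$, there is $\varepsilon>0$ such that, for all large $n$, every randomized algorithm for this problem needs more than $(1-\theta')^{-n/2}$ calls in the worst case, even for $m=4$.*

Thus perturbations of relative radius $\theta=O(\log n/n)$ preserve polynomial complexity. For fixed $\theta$, the base $(1-\theta)^{-1/2}$ is optimal. Part (a) includes all the sets of [2, Theorem 2]. Part (b) concerns the larger class (6).

## 5. CONCLUSION

For a polytope given by its support function and a known $\kappa$-pinched covering body, problem (1) can be solved globally without listing the vertices. The optimal worst-case exponent of the number of vertices is $\kappa$ (Theorems 2 and 4). The same exponent appears in convex maximization and in outer approximation by half-spaces. For covering by a ball, Theorem 5 gives the cost of replacing vertices by strongly convex pieces.

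The algorithms are randomized and use a given bound $m$. The powers of the logarithms are large and have not been optimized, and we make no claim about practical running times. We do not know whether the factor $n$ in Theorem 2 is necessary.

## APPENDIX

**Proof of Lemma 1.** For any $u,v\in S$,

$$2(g_u,u-v)=\|g_u-g_v\|^2+\|g_u\|^2-\|g_v\|^2+2(g_u,k_u-k_v).\tag{A.1}$$

If $\kappa=1$, then $k_v$ is constant in both parts, and the fractions below are read as zero.

(a) We have $\|g_v\|\leqslant r$. Since $K+B_{(1+\varepsilon)r}(0)\subset(1+\varepsilon)B$, we also have $\|g_u\|>(1+\varepsilon)r$. The point $k_u$ maximizes $(g_u,\cdot)$ on $K$, so (2) gives

$$2(g_u,k_u-k_v)\geqslant\frac{\|k_u-k_v\|^2}{\kappa-1}.$$

Together with (A.1), this proves the left inequality in (3). The right one follows from $\|g_u\|\leqslant\|u-k_v\|\leqslant\Delta+r$.

(b) The function $G=\frac12\|\cdot\|^2-F/L$ is convex, its gradient is $(1-1/\kappa)$-Lipschitz, and $\nabla G(v)=k_v$. By [13, Theorem 2.1.5],

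$$2G(u)-2G(v)-2(k_v,u-v)\geqslant\frac{\kappa\|k_u-k_v\|^2}{\kappa-1}.$$

The left side equals $\|g_u+k_u-k_v\|^2-\|g_v\|^2-2(F(u)-F(v))/L$. Expanding the square and using (A.1), we obtain the left inequality in (3).

Smoothness gives $2(g_u,u-v)\leqslant2(F(u)-F(v))/L+\|u-v\|^2$. Strong convexity at the midpoint of $[u,v]$ gives $\|u-v\|^2\leqslant8H/\mu$. These imply the right inequality. ∎

**Proof of Theorem 1.**

1) *The number of calls.* A visit whose final value of $N$ is zero has at most one child. Otherwise it has fewer than $1+(1+3N)^\kappa$ children. In both cases there are at most $1+(4N)^\kappa$ children.

Visits of the same level occupy disjoint periods of time, so their values of $N$ sum to at most $m$. As $\kappa\geqslant1$, each level has at most $(4m)^\kappa$ more visits than the preceding one. Hence each level has at most $(T+1)(4m)^\kappa$ visits, which proves the first assertion.

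2) *The potential.* Fix a witness $u$. Translating all the points $v$ and $k_v$ by the same vector does not affect the algorithm, so assume $u=0$. Let $I$ consist of the inner points together with $0$. Then $|I|\leqslant m$. For $w\in I$, put

$$d_w=2(g_u,u-w)=2(k_u,w).$$

The Cauchy–Schwarz inequality gives

$$\|x+x'\|^2\leqslant\kappa\Big(\|x\|^2+\frac{\|x'\|^2}{\kappa-1}\Big),\tag{A.2}$$

so (3) implies $\|w\|^2\leqslant\kappa d_w$. Define

$$Z_V(y)=\sum_{v\in V}e^{(y,v)},\qquad\widehat Z_V(y)=\max\Big\{3Z_V(y),\ \max_{w\in I}e^{(y,w)}\Big\},$$

$$Y_j(y)=\sum_{w\in I}\exp\Big(\frac{(y,w)}2+\frac{\kappa\tau_jd_w}{16}\Big),\qquad\Psi_j(y,V)=\widehat Z_V(y)^{-\kappa}\,Y_j(y)^{-1/\ell}.$$

Since $0\in I$, we have $\widehat Z_V\geqslant1$, $Y_j\geqslant1$, and $\Psi_j\leqslant1$.

Items 3–7 prove the following one-step estimate. Suppose that $j<T$, that $V$ is a set of inner points, and that

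$$Y_j(y)\leqslant e^{\ell^2},\qquad Z_V(y)\geqslant e^{(y,w)}\quad\forall w\in I.\tag{A.3}$$

Then the vector $y'$ in (5) satisfies

$$\mathbb E\,\Psi_{j+1}(y',V)\geqslant e^{-1/T}\,(3Z_V(y))^{-\kappa}\,Y_j(y)^{-1/\ell}.\tag{A.4}$$

Below, $C$ denotes absolute constants independent of $C_0$. By (4), the numbers $\kappa^3$, $\kappa\ln(4m)$, and $\ln(D/\gamma)$ are all at most $2\ell/C_0$. We use this without further mention.

3) *Averaging the witness inequality.* Write $\tau=\tau_j$ and $\delta=\delta_j=\ell^{-6}\tau$. Let $\langle\cdot\rangle$ denote the average over $V$ with the weights $\pi_v$. Put

$$a=\langle v\rangle,\qquad c=\langle k_v\rangle,\qquad z=c-k_u,\qquad\sigma^2=\langle\|v-a\|^2\rangle.$$

The vectors $g_v-g_u$ and $k_v-k_u$ have sum $v$ and means $a-z$ and $z$. Average (3), split each mean square into a squared mean and a variance, and apply (A.2) to the centered vectors. This gives

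$$\langle d_v\rangle\geqslant\|a-z\|^2+\frac{\|z\|^2}{\kappa-1}+\frac{\sigma^2}\kappa,$$

where $z=0$ if $\kappa=1$. Since $2(c,a)=\langle d_v\rangle+2(z,a)$, it follows that

$$2(c,a)\geqslant\|a\|^2+\|z\|^2+\frac{\sigma^2}\kappa,\qquad\|z\|^2\leqslant\kappa\langle d_v\rangle.\tag{A.5}$$

4) *The size of a step.* For all $w\in I$, put $s_w=\kappa\tau d_w$ and $\pi_w=e^{(y,w)}/Z_V(y)$. By (A.3), $Z_V(y)\geqslant1$ and $\pi_w\leqslant\min\{1,\exp(2\ell^2-s_w/8)\}$. In particular,

$$\pi_w\leqslant e^{-s_w/16}\qquad\text{if }s_w\geqslant32\ell^2.\tag{A.6}$$

Splitting the average at $s_v=32\ell^2$, we obtain

$$\big\langle e^{s_v/(32\ell^2)}\big\rangle\leqslant e+me^{-\ell^2}\leqslant3.\tag{A.7}$$

By Jensen's inequality, $\langle s_v\rangle\leqslant36\ell^2$. We have $\tau\|w\|^2\leqslant s_w$, and both $\tau\|a\|^2$ and $\tau\|z\|^2$ are at most $\langle s_v\rangle$. Put $\omega_w=\kappa\ell^{-6}(s_w+36\ell^2)$. From $(c,w)=d_w/2+(z,w)$ we get $\kappa\delta|(c,w)|\leqslant\omega_w$. Averaging this bound gives $\kappa\delta|(c,a)|\leqslant\langle\omega_v\rangle\leqslant2\omega_w$. Therefore

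$$\kappa\delta|(c,w-a)|\leqslant3\omega_w,\qquad\tfrac12\delta\|w-a\|^2\leqslant\omega_w\qquad\forall w\in I.\tag{A.8}$$

5) *Change of measure and the sum $Z_V$.* The increment $b=y'-y$ is Gaussian with mean $\kappa\delta(a-c)$ and covariance $\delta\,\mathrm{Id}$. Let $\mathbb E'$ denote expectation when its mean is replaced by $-\kappa\delta c$. The relative entropy of the new law with respect to the old one is $\kappa^2\delta\|a\|^2/2$. Jensen's inequality therefore gives

$$\ln\mathbb E\,\Psi_{j+1}(y',V)\geqslant\mathbb E'\ln\Psi_{j+1}(y',V)-\tfrac12\kappa^2\delta\|a\|^2.\tag{A.9}$$

We have $Z_V(y')/Z_V(y)=e^{(b,a)}\langle e^{(b,v-a)}\rangle$. By Jensen's inequality again,

$$\mathbb E'\ln\frac{Z_V(y')}{Z_V(y)}\leqslant-\kappa\delta(c,a)+\ln\langle e^{\xi_v}\rangle,\qquad\xi_v=\tfrac12\delta\|v-a\|^2-\kappa\delta(c,v-a).$$

Here $\langle\xi_v\rangle=\delta\sigma^2/2$. Put $x_v=(s_v+36\ell^2)/(32\ell^2)$. By (A.8), $|\xi_v|\leqslant128\kappa\ell^{-4}x_v\leqslant x_v/2$, and by (A.7), $\langle e^{x_v}\rangle\leqslant C$. Hence

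$$\ln\langle e^{\xi_v}\rangle\leqslant\langle\xi_v\rangle+\langle\xi_v^2e^{|\xi_v|}\rangle\leqslant\tfrac12\delta\sigma^2+C\kappa^2\ell^{-8}.$$

Using (A.5), we conclude that

$$\mathbb E'\ln\frac{Z_V(y')}{Z_V(y)}\leqslant-\tfrac12\kappa\delta\big(\|a\|^2+\|z\|^2\big)+C\kappa^2\ell^{-8}.\tag{A.10}$$

6) *Replacing $3Z_V$ by $\widehat Z_V$.* We have $Z_V(y')\geqslant e^{(b,a)}Z_V(y)$, $\ln3>1$, and $\max\{x,0\}\leqslant e^{\ell x}$. Thus

$$\ln\frac{\widehat Z_V(y')}{3Z_V(y')}\leqslant\sum_{w\in I}\exp\big(\ell\,[\ln\pi_w+(b,w-a)-1]\big).$$

By (A.8), the $\mathbb E'$-expectation of the term for $w$ is at most $\exp(\ell\,[\ln\pi_w-1+(\ell+3)\omega_w])$. Moreover, $(\ell+3)\omega_w\leqslant\ell^{-4}(s_w+36\ell^2)$. So the last square bracket is at most $-1/2$: use $\pi_w\leqslant1$ if $s_w<32\ell^2$, and (A.6) otherwise. Consequently,

$$\mathbb E'\ln\frac{\widehat Z_V(y')}{3Z_V(y')}\leqslant me^{-\ell/2}\leqslant\ell^{-8}.\tag{A.11}$$

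7) *The sum $Y_j$.* Since $\|w\|^2\leqslant\kappa d_w$ and $\frac12\kappa|(z,w)|\leqslant\frac1{16}\|w\|^2+\kappa^2\|z\|^2$,

$$\ln\mathbb E'e^{(b,w)/2}=\delta\Big(\frac{\|w\|^2}8-\frac{\kappa d_w}4-\frac{\kappa(z,w)}2\Big)\leqslant\delta\Big(\kappa^2\|z\|^2-\frac{\kappa d_w}{16}\Big).$$

Summing over $w$ with the weights defining $Y_{j+1}$ and applying Jensen's inequality, we get

$$\mathbb E'\ln\frac{Y_{j+1}(y')}{Y_j(y)}\leqslant\kappa^2\delta\|z\|^2.\tag{A.12}$$

Now substitute (A.10)–(A.12) into (A.9). The terms with $\|a\|^2$ cancel, and

$$\ln\frac{\mathbb E\,\Psi_{j+1}(y',V)}{(3Z_V(y))^{-\kappa}Y_j(y)^{-1/\ell}}\geqslant\Big(\frac12-\frac1\ell\Big)\kappa^2\delta\|z\|^2-C\kappa^3\ell^{-8}\geqslant-\ell^{-7}.$$

This proves (A.4).

8) *Summation over the tree.* Define the *value* of Visit$(y,j)$ as $\Psi_j(y,V)$, where $V$ is the set held when the visit begins. Let $W_j$ be the expected total value of the visits of level $j$, and put $W_{T+1}=0$. Let $q$ be the probability of finding an outer point.

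Call a visit *interrupted* if the algorithm outputs an outer point before that visit returns. Each level has at most one such visit, and only on an event of probability $q$. Call a visit *regular* if $v(y)$ is inner and $Y_j(y)\leqslant e^{\ell^2}$. A visit that is neither regular nor interrupted has value at most $e^{-\ell}$.

No visit of level $T$ is regular. Indeed, an inner answer $v$ satisfies $(y,v)\geqslant(y,u)=0$ and $d_v\geqslant\gamma$, so $\ln Y_T(y)\geqslant2^\ell\gamma/(16D)>\ell^2$.

Consider a regular visit with initial set $V$. Suppose it is about to create a child, with current set $V'$ and $N=|V'\setminus V|$. Since $v(y)\in V'$, condition (A.3) holds for $V'$. Also, $3Z_{V'}(y)\leqslant(1+3N)\widehat Z_V(y)$. By (A.4), the expected value of the child, conditioned on the entire past, is at least

$$e^{-1/T}(1+3N)^{-\kappa}\,\Psi_j(y,V).$$

The decision to create a child precedes the drawing of its Gaussian vector, and the number of visits is bounded. Hence $W_{j+1}$ is at least the expected sum of these lower bounds.

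If the parent is not interrupted, the factors $(1+3N)^{-\kappa}$ of its children sum to at least 1. This follows from step 2, because $N$ does not decrease. Thus, for $0\leqslant j\leqslant T$,

$$W_j\leqslant e^{1/T}W_{j+1}+q+e^{-\ell}(T+1)(4m)^\kappa.$$

At the root, $\widehat Z_\emptyset(0)=1$ and $Y_0(0)\leqslant me^{1/16}\leqslant e^\ell$, so $W_0\geqslant e^{-1}$. Iterating, we obtain

$$e^{-2}\leqslant(T+1)q+e^{-\ell}(T+1)^2(4m)^\kappa.$$

For large $C_0$ the last term is below $0.01$, and therefore $q\geqslant1/(10T)$. ∎

In the following proofs, a *test* means $\lceil10T\ln(1/\eta)\rceil$ independent runs of Algorithm 1, where $0<\eta\leqslant1/2$. It makes $O((4m)^\kappa\ell^{21}\ln(1/\eta))$ calls. If a witness exists, it fails to find an outer point with probability at most $\eta$.

**Proof of Theorem 2.**

1) With $2n$ calls, find the coordinate bounding box of $A$ and a point $v_0\in A$. Let $\Delta$ be the diagonal of the box. We may assume $\Delta>0$. Since $\Delta/\sqrt n\leqslant\operatorname{diam}A\leqslant\Delta$,

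$$t^0\geqslant t_-:=\frac{\Delta}{2R\sqrt n},\qquad A\subset v_0+t_+B,\qquad t_+:=\frac\Delta r.$$

2) Put $\varepsilon'=\varepsilon/8$. For $t\in[t_-,t_+]$ and any $x$, the polytope $(A-x)/t$ has diameter at most $2R\sqrt n$. Apply a test to its vertices, using Lemma 1(a). Unless the test fails, it either finds $v\in A\setminus(x+tB)$ or correctly accepts the inclusion $A\subset x+(1+\varepsilon')tB$.

In the first case, let $p$ be the difference between $(v-x)/t$ and its projection onto $K$. Then $(p,v-x)>th_B(p)$. Hence $(p,x')>(p,x)$ for every $x'$ in the convex set

$$X_t=\{x'\mid A\subset x'+tB\}\subset B_{2Rt}(v_0).$$

3) We use Vaidya's method [14] in the following form. Let a convex set lie in a known ball of radius $R_1$, and let each submitted point be either accepted or separated from the set. After $O(n\ln(2nR_1/r_1))$ submissions and polynomially many operations, the method obtains an accepted point or establishes that the set contains no ball of radius $r_1$.

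If $t\geqslant(1+\varepsilon')t^0$, then $X_t\supset x^0-(t-t^0)B$ contains a ball of radius $\varepsilon'rt/2$. Therefore $O(n\ln(2n\kappa/\varepsilon))$ tests yield either a covering with factor $(1+\varepsilon')t$ or the inequality $t^0>t/(1+\varepsilon')$.

4) Apply item 3 with $t=\sqrt{t_-t_+}$, and update $t_+$ or $t_-$ accordingly. While $t_+/t_->1+\varepsilon$, each update multiplies $\ln(t_+/t_-)$ by at most $3/4$. In total, $O(n\ln^2(2n\kappa/\varepsilon))$ tests give an $\varepsilon$-solution. Choose $\eta$ equal to one third of the reciprocal of this number. This gives the required probability and the stated bound on calls. Each step (5) takes $O(mn)$ operations. ∎

**Proof of Theorem 3.** Keep the best value $f_-$ found at a vertex and an upper bound $f_+$ on $\max_AF$. After one call we may take $f_+=f_-+H$. Apply a test using Lemma 1(b), with $f=(f_-+f_+)/2$ and accuracy $\varepsilon/4$. If it finds an outer vertex, update $f_-$. Otherwise put $f_+=f+\varepsilon H/4$.

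While $f_+-f_->\varepsilon H$, this difference is multiplied by at most $3/4$. Thus $O(\ln(2/\varepsilon))$ tests suffice. Here $D/\gamma=40\kappa/\varepsilon$, and $\eta$ is chosen as in the preceding proof. ∎

**Proof of Corollary 1.** Put $Q_0=[-2R,2R]^n$. Run a test on the vertices of $P$ using Lemma 1(a), with $m+1$ in place of $m$, $\Delta=4R\sqrt n$, and $\eta=1/2$. Each call at $p$ gives the constraint $(p,x)\leqslant h_P(p)$. Pad the list with trivial constraints to a fixed length $M=O(m^\kappa\ln^{21}(2mn/\varepsilon))$.

Fix $u\in Q_0\setminus(1+\varepsilon)B$. If $u$ satisfies all these constraints, then the execution is also a failed test on the vertices of $P$ together with $u$, with ties resolved in favor of $P$. This event has probability at most $1/2$.

We finish by a standard sampling argument [15]. Let $Q$ be the part of $Q_0$ satisfying the constraints of $k$ independent tests. If $Q\not\subset(1+\varepsilon)B$, some vertex of $Q$ lies outside $(1+\varepsilon)B$. It is determined by $n$ constraints. For fixed indices of these constraints, the point they determine is independent of at least $k-n$ tests. Hence

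$$\Pr\{Q\not\subset(1+\varepsilon)B\}\leqslant(kM+2n)^n\,2^{n-k}.$$

This is less than 1 for some $k=O(n\ln(2nM))$. ∎

**Proof of Theorem 4.**

1) *A hidden point.* Fix $\alpha>0$ with $\kappa'<\alpha^{-2}<\kappa$, and put $l=\kappa\alpha$ and $\rho=\kappa-1$. Then $l^2>\kappa$. Fix $\beta>0$ so small that $2\beta<\min\{\alpha,1/\alpha\}$ and

$$\frac{\ln(1-\beta^2/\alpha^2)}{\ln(1-\beta^2)}>\kappa',\qquad\kappa(\alpha-2\beta)^2>1,\qquad l^2-\kappa-4\rho\beta l>0.\tag{A.13}$$

For fixed $b\in(0,1)$ and a unit vector $p$, the cap $\{\xi\in S^{n-1}\mid(p,\xi)\geqslant b\}$ has normalized measure $(1-b^2)^{n/2+o(n)}$. The sphere can be covered by congruent caps of this size with multiplicity $O(n\ln n)$ [16]. Consequently, there is a set $E=-E\subset S^{n-1}$ of size $(1-\beta^2)^{-n/2+o(n)}$ such that $P=conv(E)$ satisfies $h_P(p)\geqslant\beta\|p\|$ for all $p$. Choose $n=(2+o(1))\ln m/|\ln(1-\beta^2)|$ with $2|E|+2\leqslant m$.

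Let $\xi$ be uniform on $S^{n-1}$. Call it *typical* if $|(w,\xi)|\leqslant2\beta$ for all $w\in E$. By the union bound, this has probability $1-o(1)$. Say that $p$ *sees* $\xi$ if $\alpha|(p,\xi)|>\beta\|p\|$. By (A.13), uniformly in $p$,

$$\Pr\{p\text{ sees }\xi\}=o(m^{-\kappa'}).\tag{A.14}$$

2) *Part (b).* Put

$$F(x)=\tfrac12\|x\|^2+\tfrac12\rho\operatorname{dist}^2(x,P),\qquad H=\tfrac12\kappa\alpha^2.$$

Then $\mu=1$, $L=\kappa$, and $\max_PF=1/2$. For typical $\xi$, we have $\operatorname{dist}(\alpha\xi,P)\geqslant\alpha-2\beta$, so $F(\alpha\xi)\geqslant\frac12\kappa(\alpha-2\beta)^2>\frac12$. The bound $H$ is valid for both $P$ and $P_\xi=conv(P\cup\{\alpha\xi\})$. For a small constant $\varepsilon$, these two instances have no correct answer in common.

Since $2\alpha\beta<1$, the points of $E$ remain vertices of $P_\xi$. Resolve ties in their favor, by the same rule as for $P$. The two oracles then agree at every $p$ that does not see $\xi$.

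Fix the random choices of an algorithm making at most $m^{\kappa'}$ calls, and consider its execution on $P$. By (A.14), with probability $1-o(1)$ the vector $\xi$ is typical and no call sees it. The output on $P_\xi$ is then the same as on $P$. So the algorithm cannot be correct with probability $2/3$ on all these instances.

3) *The body.* Work in $\mathbb R^n\times\mathbb R$, and let $\sigma>0$ be a small constant. Let $K$ be the intersection of all balls of radius $\rho$ containing $\rho\sigma P\times\{0\}$. The body $B=K+B_1(0)$ is $\kappa$-pinched, symmetric about zero, and contained in $B_\kappa(0)$. Put

$$A_0=\kappa\sigma P\times\big[-\sqrt{1-\sigma^2},\sqrt{1-\sigma^2}\,\big],\qquad u=\big(l\sigma\xi,\sqrt{1-\sigma^2}\big),\qquad A_\xi=conv(A_0\cup\{\pm u\}).$$

Both polytopes have at most $m$ vertices. Every vertex of $A_0$ has the form $(\rho\sigma w,0)+(\sigma w,\pm\sqrt{1-\sigma^2})$ with $w\in E$. Therefore $A_0\subset B$.

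Let $\xi$ be typical. Put $b=1+l^2+4\beta l$ and $c=-\rho\,(l\sigma\xi,\sqrt{1-b\sigma^2})$. Since $\|w+l\xi\|^2\leqslant b$ for $w\in E$, the ball $B_\rho(c)$ contains $\rho\sigma P\times\{0\}$. Hence $B\subset B_\kappa(c)$. On the other hand,

$$\|u-c\|^2=\kappa^2l^2\sigma^2+\big(\sqrt{1-\sigma^2}+\rho\sqrt{1-b\sigma^2}\big)^2=\kappa^2+\kappa(l^2-\kappa-4\rho\beta l)\sigma^2+O(\sigma^4).$$

By (A.13), we can fix $\sigma$ so that this exceeds $\kappa^2$. The margin does not depend on $n$ or $\xi$. Thus $u\notin(1+\varepsilon)B$ for a constant $\varepsilon>0$.

4) *Parts (a) and (c).* For convex sets symmetric about zero, $A\subset x+tB$ implies $A\subset tB$. So $t^0\leqslant1$ for $A_0$, whereas $t^0>1+\varepsilon$ for $A_\xi$ with typical $\xi$. These instances have no common $\varepsilon$-solution.

At a direction $(p,p_0)$, the points $\pm u$ can exceed the support value of $A_0$ only if $p$ sees $\xi$. The argument of item 2 now proves (a).

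For the same reason, a half-space containing $A_0$ excludes $u$ with probability $o(m^{-\kappa'})$. The half-spaces defining $Q$ must together exclude $u$ for every typical $\xi$. This proves (c). ∎

**Proof of Theorem 5.** Put $M=m(1-\theta)^{-n/2}$ and $\varepsilon'=\varepsilon/8$. For part (a), it suffices to find, for a given $x$, a point of $A$ whose distance from $x$ is maximal up to the factor $1+\varepsilon'$. Comparing this distance with $t$ replaces the test in the proof of Theorem 2. Assume $x=0$. Let $u$ be a farthest point of $A$, and put $\rho=\|u\|\geqslant t^0$.

1) *A Gaussian integral.* Each $C_i$ lies in a ball $B_{\theta\rho}(c_i)$ with $\|c_i\|\leqslant(1-\theta)\rho$. To see this, let $w$ be a point of $C_i$ of greatest norm. If $\|w\|\leqslant\theta\rho$, take $c_i=0$. Otherwise apply (2) and take $c_i=w-\theta\rho w/\|w\|$.

For every $\tau>0$, it follows that

$$h_{C_i}(y)\leqslant(y,c_i)+\frac{\theta\|y\|^2}{2\tau}+\frac{\theta\tau\rho^2}2.$$

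Therefore

$$\mathbb E\,e^{h_A(\sqrt\tau\zeta)}\leqslant\sum_i(1-\theta)^{-n/2}\exp\Big(\frac{\tau\|c_i\|^2}{2(1-\theta)}+\frac{\theta\tau\rho^2}2\Big)\leqslant Me^{\tau\rho^2/2}.\tag{A.15}$$

2) *The number of particles.* Multiply the density of the increment in Algorithm 2 by (7). The result is the centered Gaussian density with covariance $\delta_j\mathrm{Id}$, multiplied by $\exp(h_A(y')-h_A(y)-\delta_jU/2)$. By induction, every nonnegative measurable function $\varphi$ of a particle's ancestry satisfies

$$\mathbb E\sum_{\text{generation }j}\varphi(y_0,\dots,y_j)=e^{-\tau_jU/2}\,\mathbb E\big[e^{h_A(b_j)}\varphi(b_0,\dots,b_j)\big],\tag{A.16}$$

where $b_i$ is standard Brownian motion at time $\tau_i$. If $U\geqslant\rho^2$, then (A.15) bounds the expected size of each generation by $M$. The expected number of calls is at most $1+TM$.

3) *Good particles.* Let $\lambda=C_1(n+\ln(1/\varepsilon'))$, where $C_1$ is a large absolute constant. Suppose $U\tau\leqslant20\lambda/\varepsilon'$. Use the times $\tau_j=\tau(1+\lambda^{-2})^{j-T}$ for $1\leqslant j\leqslant T$, where $T$ is the least positive integer for which $\tau_1\leqslant1/(\lambda U)$. Then $T\leqslant\lambda^3$.

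In this item and the next, assume $0\leqslant U-\rho^2\leqslant1/\tau$. Call a particle *good* if, throughout its ancestry, the vectors $z_i=y_i-\tau_iu$ satisfy

$$\|z_i\|^2\leqslant\lambda\tau_i,\qquad\|z_i-z_{i-1}\|^2\leqslant\lambda\delta_{i-1}.$$

Brownian motion in place of $z_i$ violates these conditions with probability at most $2T\,2^{n/2}e^{-\lambda/4}\leqslant1/2$.

Let $\Xi_j$ be the sum of $e^{(y,u)-h_A(y)}$ over the good particles of generation $j$. Each term is at most 1. By (A.16) and a shift of the Gaussian mean,

$$\tfrac14\leqslant\tfrac12e^{-\tau_j(U-\rho^2)/2}\leqslant\mathbb E\,\Xi_j\leqslant1.$$

Let $y$ be a good particle of generation $j\geqslant1$, and let $v=v(y)$. From $(y,u-v)\leqslant0$ and $\|v\|\leqslant\|u\|$ we get

$$\tfrac12\|u-v\|^2\leqslant(u,u-v)\leqslant\sqrt{\lambda/\tau_j}\,\|u-v\|.$$

Hence

$$\|u-v\|\leqslant2\sqrt{\lambda/\tau_j},\qquad(u,u-v)\leqslant2\lambda/\tau_j,\qquad\|v\|^2\geqslant\rho^2-4\lambda/\tau_j.\tag{A.17}$$

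4) *Survival.* Suppose a step from $y$ to $y'$ preserves goodness, and put $v'=v(y')$. Then

$$\ln\nu\leqslant(y',v'-v)\leqslant(y'-y,v'-v)\leqslant\delta_j(u,u-v)+\sqrt{\lambda\delta_j}\,\|v'-v\|\leqslant6.$$

For $j\geqslant1$, the last inequality follows from (A.17) and $\delta_j=\tau_j/\lambda^2$. For $j=0$, it follows from $\delta_0\leqslant1/(\lambda\rho^2)$.

Given the first $j$ generations, the good particles of generation $j$ contribute independently to $\Xi_{j+1}$. By the density computation in item 2, the mean of each contribution is at most that particle's term in $\Xi_j$. A Poisson variable with mean $\nu$ has second moment $\nu+\nu^2$, so the second moment of a contribution is at most $1+e^6$ times its mean. Thus $\mathbb E\,\Xi_{j+1}^2\leqslant\mathbb E\,\Xi_j^2+1+e^6$, and

$$\Pr\{\Xi_T>0\}\geqslant\frac{(\mathbb E\,\Xi_T)^2}{\mathbb E\,\Xi_T^2}\geqslant\frac1{CT}.$$

On this event, (A.17) shows that the output satisfies $\|v\|^2\geqslant U-5\lambda/\tau$.

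5) *Adjusting $U$ and $\tau$.* The bounding box gives $U$ with $\rho^2\leqslant U\leqslant n\rho^2$. Start with $\tau=1/U$. In each round, run Algorithm 2 independently $\lceil CT\ln(1/\eta)\rceil$ times.

If no output has $\|v\|^2\geqslant U-5\lambda/\tau$, decrease $U$ by $1/\tau$. If there is such an output, return it when $U\tau\geqslant10\lambda/\varepsilon'$, and otherwise double $\tau$. The bound $U\tau\leqslant20\lambda/\varepsilon'$ is maintained.

By item 4, a round destroys the inequality $U\geqslant\rho^2$ with probability at most $\eta$. Suppose this never happens. Initially and after each doubling we have $U-\rho^2\leqslant10\lambda/\tau$, so at most $10\lambda$ decreases follow. There are $O(\ln(n\lambda/\varepsilon'))$ doublings. The returned point satisfies $\|v\|^2\geqslant(1-\varepsilon'/2)\rho^2$, as required.

The total number of rounds in the cutting-plane procedure is polynomial in $n$ and $\ln(1/\varepsilon)$. Choose $\eta$ so that their total failure probability is at most $1/6$. By item 2, the expected number of calls up to termination or the first failure is $M\operatorname{poly}(n,\ln(1/\varepsilon))$. Stop the algorithm if it uses six times this bound. Markov's inequality proves (a).

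6) *Part (b).* Work in $\mathbb R^{n-1}\times\mathbb R$. Let $A_0$ be the convex hull of the two balls of radius $\theta$ centered at $(0,\pm(1-\theta))$. Its Chebyshev radius is 1. Fix $b\in(\theta',\theta)$. For uniform $\xi\in S^{n-2}$, put

$$u=\Big(\sqrt{(\theta^2-b^2)/b}\ \xi,\ 1-\theta+b\Big),\qquad A_\xi=conv(A_0\cup\{\pm u\}).$$

Then

$$\|u\|^2=1+(\theta-b)\Big(\frac{\theta+b}b-2+\theta-b\Big)>1.$$

Both sets belong to the class (6) with $m=4$. For $\varepsilon<\|u\|-1$ they have no common $\varepsilon$-solution. By the Cauchy–Schwarz inequality,

$$h_{A_0}(p,p_0)=\theta\sqrt{\|p\|^2+p_0^2}+(1-\theta)|p_0|\geqslant\sqrt{\theta^2-b^2}\,\|p\|+(1-\theta+b)|p_0|.$$

The two oracles can therefore give the same answer unless $|(p,\xi)|>\sqrt b\,\|p\|$. For a fixed call, this has probability at most $(1-b)^{n/2+o(n)}=o((1-\theta')^{n/2})$. The argument in item 2 of the proof of Theorem 4 completes the proof. ∎
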